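\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\RPAGE}{\textsf{R-PAGE}}
\DeclareMathOperator{\sech}{sech}

\title{Curvature Caps the Cost of Variance Reduction:\\
The Optimal Complexity of Non-Convex Finite Sums\\ on Spheres and Hyperbolic Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many oracle calls are needed to find an $\eps$-stationary point of an average of $n$ geodesically $L$-smooth functions on spheres, hyperbolic spaces and their powers. Riemannian PAGE (\RPAGE) uses $\cO(n+\sqrt n L\Delta/\eps^2)$ calls, where $\Delta$ is the initial gap. This rate is usually compared with Euclidean lower bounds, but their hard instances fit on a curved manifold only for small gaps. We prove that in curvature $\kappa$ and sufficiently large dimension the complexity is
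\[
\Theta\Big(\bar n+\sqrt{\bar n}\,\frac{L\Delta}{\eps^2}\Big),\qquad \bar n=\min\Big\{n,\frac{L^2}{|\kappa|\eps^2}\Big\},
\]
over the whole nontrivial range of gaps that the manifold allows. Thus \RPAGE{} is optimal up to a critical number of components. Beyond that number, curvature of either sign makes the problem easier than in flat space. The lower bound applies to all randomized algorithms and uses individually smooth components. On the unit sphere it gives the complexity $\Theta(L^3/\eps^3)$ for large $n$, already in dimension $\Theta(\log(L/\eps))$. We also show that on a complete manifold the complexity stays bounded as $n\to\infty$ if and only if the manifold has no Euclidean factor.
\end{abstract}

\section{Introduction}

We consider the problem
\begin{equation}\label{eq:problem}
\min_{x\in\M}\ f(x)=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
where $\M$ is a complete connected Riemannian manifold and every $f_i$ is geodesically $L$-smooth. No convexity is assumed. Given $x^0$ with $f(x^0)-\inf f\le\Delta$, we seek a point with $\|\nabla f\|\le\eps$. Typical examples are eigenvector problems on spheres, learning under orthogonality constraints \cite{EAS}, and embeddings into hyperbolic space \cite{NK}.

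In Euclidean space, SPIDER \cite{Fang} and PAGE \cite{PAGE} solve this problem with $\cO(n+\sqrt nL\Delta/\eps^2)$ component gradients. Variance reduction was brought to manifolds in \cite{ZRS}, and the same dependence on $n$ and $\eps$ was reached in \cite{ZZS,ZYF}. Demidovich, Malinovsky and Richt\'arik \cite{DMR} obtained it with the loopless method \RPAGE, by an analysis in which curvature never appears. The rate remains the benchmark in current work \cite{YSY}.

The evidence offered for its optimality is the Euclidean lower bound of \cite{Fang}. In an application, however, the manifold is given, and the relevant question is whether one can do better on \emph{that} manifold. Euclidean bounds do not answer this question, for two reasons.

First, their hard instances need room. The instance of \cite{Fang} extends over a distance of order $n^{1/4}\sqrt{\Delta/L}$. So does that of \cite{Arj}, with $\sigma^2/\eps^2$ in place of $n$, where $\sigma^2$ is the gradient variance. Inside a nearly flat ball of radius $R$, the term $\sqrt nL\Delta/\eps^2$ that they certify is therefore $\cO(L^2R^2/\eps^2)$. On the unit sphere with $\Delta\approx L$, this is only the cost of gradient descent on a single function, and it does not justify the factor $\sqrt n$.

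Second, they use smooth components with very large gradients. On a curved manifold such functions need not exist. Parallel transport around a loop rotates the gradient, while smoothness limits how much the gradient can change along the loop.

We show that the first obstacle can be overcome, whereas the second changes the answer. For finite sums in constant curvature, this settles the question of how curvature affects non-convex complexity, which was raised in general form in \cite{CB19}.

\section{Contributions}

\begin{itemize}
\item \textbf{Optimal complexity.} Theorem~\ref{thm:main} gives matching upper and lower bounds, up to absolute constants, on spheres, hyperbolic spaces and their powers. To our knowledge, it is the first proof that the factor $\sqrt n$ is necessary on a compact manifold with unrestricted gap. It also shows that \RPAGE{} is optimal on Stiefel manifolds when $n\le L^2/\eps^2$ and $\Delta\le L$.

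\item \textbf{Two hard instances.} The first reuses a fixed ball up to $\sqrt n$ times without creating stationary points that are easy to find. The second follows a hidden ray in hyperbolic space and allows arbitrarily large gaps. These constructions are the main technical work of the paper.

\item \textbf{A geometric cap on $n$.} An invariant $\varrho(\M)$, which we call the holonomy radius, bounds the gradients of smooth functions. It replaces $n$ by $\min\{n,L^2\varrho^2/\eps^2\}$ in the rate of \RPAGE{} and makes the usual variance assumption redundant. We bound $\varrho$ on all irreducible symmetric spaces (Theorem~\ref{thm:radius}). We also characterize the manifolds on which the complexity is bounded in $n$ (Theorem~\ref{thm:split}).
\end{itemize}

\section{Preliminaries}

We write $\mathbb M^d_\kappa$ for the complete simply connected manifold of dimension $d\ge2$ and constant curvature $\kappa$. The letters $c,C$ denote positive absolute constants, which may change from line to line. The symbols $\cO$ and $\Theta$ hide only absolute constants.

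\begin{assumption}[Geodesic smoothness]\label{as:smooth}
Each $f_i$ is $L$-g-smooth. That is, for every geodesic segment from $y$ to $x$, with length $\ell$ and parallel transport $\Gamma$,
\[
\|\nabla f_i(x)-\Gamma\nabla f_i(y)\|\le L\ell .
\]
\end{assumption}

\begin{assumption}[Initial gap]\label{as:gap}
At the given point $x^0$ we have $f(x^0)-\inf f\le\Delta$.
\end{assumption}

\begin{definition}[Oracle complexity]
A query $(i,x)$ returns $f_i(x)$ and $\nabla f_i(x)$. An algorithm may be randomized and may choose its queries and output in any measurable way. We denote by $Q_\M(n,L,\Delta,\eps)$ the least query budget with which some algorithm finds a point with $\|\nabla f\|\le\eps$, with probability at least $1/2$, on every instance satisfying Assumptions~\ref{as:smooth} and~\ref{as:gap}.
\end{definition}

All sharp upper bounds below use the following known result.

\begin{lemma}[\cite{DMR}, Section 5]\label{lem:page}
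Under Assumptions~\ref{as:smooth} and~\ref{as:gap}, \RPAGE{} returns $\widehat x$ with $\mathbb E\|\nabla f(\widehat x)\|^2\le\eps^2$ after $\cO(B+\sqrt BL\Delta/\eps^2)$ queries in expectation, where $B=n$. If the stochastic gradients have variance at most $\sigma^2$, the same holds with $B=\lceil2\sigma^2/\eps^2\rceil$. This second statement also applies when $f$ is an expectation of $L$-g-smooth functions.
\end{lemma}

\section{The Holonomy Radius}

\begin{definition}[Holonomy radius]
Let $\varrho(x)$ be the supremum of $\|\nabla h(x)\|$ over all $1$-g-smooth functions $h:\M\to\R$, and let $\varrho(\M)=\sup_x\varrho(x)$.
\end{definition}

This quantity is a length. Linear functions make it infinite in Euclidean space.

\begin{theorem}\label{thm:radius}
The holonomy radius satisfies the following bounds.
\begin{enumerate}
\item[(a)] If $\M$ is compact, then $\varrho(\M)\le\operatorname{diam}\M$.
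\item[(b)] If $\kappa\ne0$, then $\varrho(\mathbb M^d_\kappa)\le4/\sqrt{|\kappa|}$.
\item[(c)] If $\M$ is an irreducible symmetric space of rank $r$ whose largest absolute sectional curvature is $\kappa_*>0$, then $\varrho(\M)\le4\sqrt{r/\kappa_*}$.
\item[(d)] $\varrho(\M_1\times\M_2)^2\le\varrho(\M_1)^2+\varrho(\M_2)^2$.
\end{enumerate}
\end{theorem}

Part (c) includes the positive definite matrices of determinant one. Since $\|\nabla f_i\|\le L\varrho(\M)$, Lemma~\ref{lem:page} applies with $\sigma=L\varrho(\M)$.

\begin{corollary}\label{cor:upper}
With $B=\min\{n,\lceil L^2\varrho(\M)^2/\eps^2\rceil\}$, we have $Q_\M=\cO(B+\sqrt BL\Delta/\eps^2)$.
\end{corollary}

Independence of $n$ needs neither symmetry nor a curvature bound.

\begin{theorem}\label{thm:split}
If $\M$ is not isometric to a product $\mathcal N\times\R$, then $\sup_nQ_\M(n,L,\Delta,\eps)<\infty$ for all $x^0,L,\Delta,\eps$. If it is such a product, then $Q_\M\ge n/2$ whenever $L\Delta\ge200\eps^2$.
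\end{theorem}

\section{Optimality of Riemannian PAGE}

\subsection{The Non-Convex Finite-Sum Setting}

Let $\M=(\mathbb M^d_\kappa)^r$ with the product metric. With the convention $1/0=\infty$, put
\begin{equation}\label{eq:params}
N=\frac{rL^2}{|\kappa|\eps^2},\qquad \bar n=\min\{n,N\},\qquad
\bar\Delta=\min\Big\{\Delta,\frac{rL}{\max\{\kappa,0\}}\Big\},\qquad
\Lambda=\frac{L\bar\Delta}{\eps^2}.
\end{equation}
The gap is truncated because an $L$-g-smooth function on a product of spheres has oscillation $\cO(rL/\kappa)$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ with the following property. If $\min\{N,\Lambda\}\ge C_0$ and
\begin{equation}\label{eq:dim}
d\ge C_0\Big(1+\frac{\min\{N,\Lambda\}}{\bar n}\Big)\log(r\bar n\Lambda),
\end{equation}
then
\[
Q_\M(n,L,\Delta,\eps)=\Theta\big(\bar n+\sqrt{\bar n}\,\Lambda\big).
\]
The upper bound is attained by \RPAGE{} with a large minibatch of size $\Theta(\bar n)$, in every dimension.
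\end{theorem}

A condition on $\min\{N,\Lambda\}$ is needed, since $x^0$ is already $\eps$-stationary when $N$ or $\Lambda$ is below a small constant. The dimension in \eqref{eq:dim} is logarithmic once $n\ge\min\{N,\Lambda\}$.

\begin{corollary}\label{cor:stiefel}
Let $\M=\{X\in\R^{(d+1)\times p}:X^\top X=I\}$ with the embedded metric, where $1\le p\le d$. Put $\Lambda=L\Delta/\eps^2$. If $n\le L^2/\eps^2$, $\Delta\le L$, $\Lambda\ge C$ and $d\ge C(1+\Lambda/n)\log(n\Lambda)$, then $Q_\M=\Theta(n+\sqrt n\Lambda)$.
\end{corollary}

\subsection{The Non-Convex Online Setting}

Now let $f=\mathbb E f_\xi$, where each $f_\xi$ is $L$-g-smooth. The algorithm may draw samples and query each of them at any number of points. We make no assumption on the variance. In Euclidean space no finite budget suffices for this class, by Theorem~\ref{thm:split}.

\begin{corollary}\label{cor:online}
Let $\kappa\ne0$, $\min\{N,\Lambda\}\ge C$ and $d\ge C\log(rN\Lambda)$. The online complexity on $(\mathbb M^d_\kappa)^r$ is
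\[
\Theta\Big(\frac{rL^2}{|\kappa|\eps^2}+\sqrt{\frac r{|\kappa|}}\,\frac{L^2\bar\Delta}{\eps^3}\Big).
\]
In particular, on the unit sphere with unrestricted gap and $\eps\le cL$, it is $\Theta(L^3/\eps^3)$ for $d\ge C\log(L/\eps)$. This dimension has the right order: if $d=o(\log(L/\eps))$, the complexity is $o(L^3/\eps^3)$.
\end{corollary}

\subsection{The Hard Instances}

A \emph{link} is a secret vector that is the average of $n$ noisy vectors, one per component. Learning it takes $n/2$ queries. A \emph{lock} is a function on a region of constant size that reveals $m$ links one after another. One lock suffices in Euclidean space, where it may be made as large as we like. Curvature limits its size, so we must force the algorithm through many locks in order.

Placing the locks side by side would fail, because the algorithm could start at the last one. On the sphere we add a \emph{clock}, which is a long valley coiled inside a ball. Each stretch of the valley activates its own lock, and all locks share a bounded region. The valley slopes forward where the current locks are open and backward where they are closed. Wherever these slopes could cancel, some lock supplies a descent direction. A reflected copy of the construction hides the maximum. In hyperbolic space the clock is the depth along a hidden ray, and each lock reveals where the ray goes next.

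\section{Conclusion}

In constant curvature and sufficient dimension, \RPAGE{} is optimal once its large minibatch is capped at order $L^2/(|\kappa|\eps^2)$. For fixed $L$ and $\Delta$, curvature can only lower the non-convex complexity. This contrasts with geodesically convex optimization, where negative curvature raises it. We have not proved matching lower bounds for irreducible symmetric spaces of higher rank, or in dimensions below \eqref{eq:dim}. The corresponding question for compressed communication also remains open.

\appendix

\section{Extended Related Work}

\subsection{Euclidean Lower Bounds}

Our locks descend from the gated chains of \cite{CDHS}. The bounds matching SPIDER in \cite{Fang,ZG,Arj} assume smoothness only in mean square. For individually smooth components, the Euclidean rate was obtained in \cite{PTJ} by spreading each hidden direction thinly over all components. Our links are a Gaussian version of that idea, and we do not claim the rate for $\kappa=0$ as new.

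Long hidden paths in bounded domains are a classical source of hardness for fixed points and local search \cite{HPV,Vav,HY,BM}. Our valley is in this tradition. Its location is public, however, and the direction in which it slopes depends on the locks.

\subsection{Riemannian Lower Bounds}

The curvature-dependent lower bounds of \cite{HM,CB22,CB23,C26,Wu} concern geodesically convex functions. The idea of hiding a target among diverging geodesics comes from \cite{HM}. The papers \cite{HM,CB22} and \cite[Proposition 13]{CB23} also show that negative curvature restricts the growth of smooth geodesically convex functions. Theorem~\ref{thm:radius}(b) is a counterpart that needs no convexity. Part (a) is elementary and well known.

\section{The Holonomy Radius: Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:radius}]
Let $h$ be $1$-g-smooth. Its restriction to a totally geodesic submanifold is $1$-g-smooth, because tangential projection commutes with parallel transport. Applying this to the factors of a product gives (d). For (a), compare $\nabla h(x)$ with the zero gradient at a minimizer.

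Part (a) implies (b) for $\kappa>0$. For $\kappa<0$, rescale to $\kappa=-1$ and restrict to a totally geodesic plane through $x$ tangent to $\nabla h(x)$. Take a regular right-angled hexagon with a vertex at $x$. It has area $\pi$ and perimeter $6\operatorname{arccosh}2<8$. By Gauss--Bonnet, parallel transport around it is $-I$. Summing the smoothness inequality over the six sides gives $2\|\nabla h(x)\|\le8$.

For (c), let $\mathfrak a$ be the tangent space at $x$ of a maximal flat tangent to $\xi=\nabla h(x)$. We use the following standard facts \cite[Chapter VII]{Hel}. The longest restricted roots $\lambda\in\mathfrak a$ satisfy $\|\lambda\|^2=\kappa_*$. Each is tangent to a complete totally geodesic surface of constant curvature $\pm\kappa_*$. The Weyl group permutes these roots and acts irreducibly on $\mathfrak a$, which has dimension $r$.

Part (b), applied to the universal cover of such a surface, gives $|\langle\xi,\lambda\rangle|\le4$. By irreducibility, the average of $\lambda\lambda^\top$ over the longest roots is $(\kappa_*/r)I$. Hence $\kappa_*\|\xi\|^2/r\le16$.
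\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:upper}]
Use the better option in Lemma~\ref{lem:page}, with accuracy $\eps/2$ and $\sigma=L\varrho(\M)$. Stop at four times the bound on the expected cost. By Markov's inequality, each of the two possible failures has probability at most $1/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:split}]
Suppose $\varrho(x^0)=\infty$. Choose $1$-g-smooth functions $h_k$ with $h_k(x^0)=0$ and $\|\nabla h_k(x^0)\|\to\infty$. By Arzel\`a--Ascoli, a subsequence of $h_k/\|\nabla h_k(x^0)\|$ converges in $C^1$ on compact sets. The limit has a parallel unit gradient, so it is nonconstant and affine along geodesics. A complete manifold carrying such a function is isometric to some $\mathcal N\times\R$ \cite{Inn}.

If $\M$ is not such a product, it follows that $\|\nabla f_i(x)\|\le L(\varrho(x^0)+d(x,x^0))<\infty$. At the current point, form a minibatch estimate $g$ with $\|g-\nabla f\|\le\eps/4$. Stop if $\|g\|\le3\eps/4$. Otherwise move a distance $\eps/(2L)$ along the geodesic in direction $-g$, which lowers $f$ by at least $\eps^2/(8L)$. There are at most $8L\Delta/\eps^2$ moves, all within distance $4\Delta/\eps$ of $x^0$. By Chebyshev's inequality, a minibatch size independent of $n$ makes all estimates accurate with probability at least $1/2$.

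On $\mathcal N\times\R$, let $t$ be the last coordinate, with $t(x^0)=0$. Take $f_i=\frac L2(t-a_i)^2$, where the $a_i$ are independent centered Gaussians of variance $100n\eps^2/L^2$. With probability above $0.95$ their mean satisfies $|\bar a|\le20\eps/L$, and then the gap is at most $200\eps^2/L$. After fewer than $n/2$ queries, $\bar a$ is conditionally Gaussian with variance at least $50\eps^2/L^2$. The output is therefore within $\eps/L$ of $\bar a$ with probability below $0.12<0.95/2$.
\end{proof}

\section{Links and Locks}

\subsection{Links}

Fix integers $n,J,D\ge1$, and write $|\cdot|$ for the norm of $\R^D$. Link $\nu\in\{1,\dots,J\}$ consists of $n$ vectors $\sigma_{\nu,i}\sim\mathcal N(0,\frac nDI_D)$. All these vectors are independent. The \emph{key} of the link is $\theta_\nu=\frac1n\sum_i\sigma_{\nu,i}$.

Let $\cE$ be the event that $|\sigma_{\nu,i}|\le2\sqrt n$ and $|\theta_\nu|\le2$ for all $\nu$ and $i$. If $Y$ is chi-squared with $D$ degrees of freedom, Chernoff's bound gives
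\begin{equation}\label{eq:chi}
\mathbb P(Y\ge4D)\le e^{-D/2},\qquad \mathbb P(Y\le D/8)\le e^{-D/2}.
\end{equation}
In particular, $\mathbb P(\cE^c)\le2nJe^{-D/2}$.

\begin{definition}[Chain]
Let $F_1,\dots,F_n$ be functions determined by the links, with average $F$. Suppose each point $w$ carries, for each $\nu$, at most $2J$ \emph{guesses} in $\R^D$, determined by $w$ and the links before $\nu$. We say that $w$ \emph{hits} link $\nu$ if one of these guesses is within $1/4$ of $\theta_\nu$.

The functions form a \emph{$J$-chain} if, whenever $w$ hits no link $\nu'\ge\nu$, the answer to $(i,w)$ equals a fixed measurable function of $\nu$, $i$, $w$, the links before $\nu$, and $\sigma_{\nu,i}$.

The chain has \emph{parameters} $(S,G,\tau)$ if the following hold on $\cE$: each $F_i$ is $S$-g-smooth, the initial gap of $F$ is at most $G$, and $\|\nabla F(w)\|>\tau$ unless $w$ hits link $J$.
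\end{definition}

\begin{lemma}\label{lem:hide}
If an algorithm makes fewer than $nJ/2$ queries to a $J$-chain, its output hits link $J$ with probability at most $2nJ^3e^{-D/2}$.
\end{lemma}

\begin{proof}
Fix the random seed. Add dummy queries and count the output as the final query, so that there are $J$ phases of $\lceil n/2\rceil$ queries each. Consider an ideal run in which every query of phase $\nu$ is answered by the function in the definition, whether or not it hits a link.

Take a query in phase $\nu$ of this run. It is determined by the links before $\nu$ and by fewer than $n/2$ adaptively revealed vectors of link $\nu$. Given these data, the remaining vectors are still independent Gaussians. Hence $\theta_\nu$ is conditionally Gaussian with covariance $vI/D$ for some $v\ge1/2$. For $\nu'>\nu$, condition instead on all links before $\nu'$. Then $\theta_{\nu'}$ has covariance $I/D$.

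In both cases the conditioning fixes the guesses. A ball has the largest Gaussian measure when it is centered at the mean, so by \eqref{eq:chi} each guess succeeds with probability at most $e^{-D/2}$. There are at most $nJ$ queries, $J$ links and $2J$ guesses for each pair. Outside an event of probability $2nJ^3e^{-D/2}$, no query of any phase $\nu$ hits a link $\nu'\ge\nu$. By induction, the real and ideal runs then coincide.
\end{proof}

\subsection{Locks}

Fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Put $\chi_a(v)=\chi(\|v\|/a)$ and $a=1/32$. Define $\psi:\R^D\to\R^D$ by
\[
\psi(v)=\frac v{|v|}\int_0^{|v|}\chi(u-3)\,du .
\]
Then $\psi(v)=v$ for $|v|\le4$. Also $|\psi|\le5$, $\|D\psi\|\le1$ and $\|D^2\psi\|\le C$.

Take $m$ links, and repeat the last one by setting $\sigma_{j,i}=\sigma_{m,i}$ and $\theta_j=\theta_m$ for $m<j\le2m$. Let $s=(2m)^{-1/2}$. Give $X=(\R^D)^{2m}$ the Euclidean norm $\|x\|^2=s^2\sum_j|x_j|^2$. The \emph{lock} with key $\theta=(\theta_1,\dots,\theta_{2m})$ consists of the functions
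\[
H_i(x)=-s^2\sum_{j=1}^{2m}\chi_a(x_{j-1}-\theta_{j-1})\big(10+\langle\sigma_{j,i},\psi(x_j)\rangle\big),
\qquad P_i(x)=\tfrac12\|x\|^2+H_i(x),
\]
where the factor $\chi_a$ is read as $1$ for $j=1$. Let $H$ and $P$ be their averages over $i$. Averaging replaces $\sigma_{j,i}$ by $\theta_j$.

\begin{lemma}\label{lem:lock}
On $\cE$ the following hold, with an absolute constant $C_1$.
\begin{enumerate}
\item[(a)] $H_i$ and its first two derivatives are $\cO(\sqrt n)$. Moreover, $-20\le H\le0$ and $\|\nabla H\|\le C_1$. If $v$ is a unit vector supported on one block, then $|\partial_vH|\le C_1s$.
\item[(b)] If $\|x-\theta\|>a$, there are a block $j$ with $\delta=|x_j-\theta_j|>a$ and a unit vector $v$ supported on it such that
\[
\partial_vP(x)\le-s\delta/6,\qquad \partial_v\tfrac12\|x-\theta\|^2=-s\delta .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Each summand of $H_i$ involves two neighboring blocks and is $\cO(\sqrt n)$ together with its first two derivatives. Hence $|DH_i[v]|\le C\sqrt ns^2\sum_j|v_j|\le C\sqrt n\|v\|$ and $|D^2H_i[v,v]|\le C\sqrt n\|v\|^2$. The same estimates hold for $H$ without the factor $\sqrt n$. Since $0\le10+\langle\theta_j,\psi\rangle\le20$, part (a) follows.

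For (b), let $j$ be the first block with $|x_j-\theta_j|>a$, and put $v_j=(\theta_j-x_j)/(s\delta)$. The cutoff in summand $j$ equals $1$. The cutoff in summand $j+1$ is nondecreasing along $v$, so that summand contributes a nonpositive amount. With $w=D\psi(x_j)^\top\theta_j$ we obtain
\[
\partial_vP\le-\frac s\delta\langle x_j-w,\;x_j-\theta_j\rangle .
\]
If $|x_j|\le4$, then $w=\theta_j$ and the right side is $-s\delta$. Otherwise $|w|,|\theta_j|\le|x_j|/2$, so both vectors in the inner product make an angle of at most $\pi/6$ with $x_j$. The right side is then at most $-s|x_j-w|/2\le-s|x_j|/4\le-s\delta/6$. The last identity in (b) is immediate.
\end{proof}

\subsection{Sequences of Locks}

Both main constructions use $T$ locks, and hence $J=mT$ links in their natural order. Lock $k$ has functions $H_{k,i},P_{k,i}$ and key $\theta^k$, with $\|\theta^k\|\le2$ on $\cE$. It is evaluated at a vector $x^k\in X$ that is determined by the query point and the earlier locks. The guesses for each of its links are the $2m$ blocks of $x^k$. Define the \emph{gates}
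\[
\alpha_k=\chi_a(x^k-\theta^k),\qquad \beta_k=\chi_{2a}(x^k-\theta^k).
\]
They have three properties.
\begin{enumerate}
\item[(G1)] If $\alpha_k>0$, then $\beta_k=1$ in a neighborhood.
\item[(G2)] If $\alpha_k<1$, then Lemma~\ref{lem:lock}(b) applies, and $\partial_v\alpha_k,\partial_v\beta_k\ge0$.
\item[(G3)] Suppose a point hits no link from the $j$th link of lock $k$ onward. Then near this point $\alpha_l=\beta_l=0$ for $k\le l\le T$, and only the first $j$ summands of $H_{k,i}$ can be nonzero.
\end{enumerate}
For (G3), note that at least half of the blocks of $x^l$ are more than $1/4$ from their keys. Therefore $\|x^l-\theta^l\|^2>1/32>(4a)^2$.

Finally, put $\mu(t)=\chi(|t|)$, and fix a smooth $\lambda\ge0$ supported in $[-1,1]$ with $\sum_{k\in\mathbb Z}\lambda(t-k)=1$. All estimates in the next two sections are made on $\cE$.

\section{Hard Instances in a Ball}

We say that a chain on $\R^d$ with initial point $0$ and parameters $(S,G,\tau)$ is \emph{confined to radius $R_*$} if there is a deterministic $A>\tau/R_*$ such that
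\[
F_i(w)=\tfrac A2\|w\|^2\ \text{ for }\|w\|\ge R_*,\qquad F(w)\le\tfrac A2R_*^2\ \text{ for }\|w\|\le R_*\text{ on }\cE .
\]

\begin{proposition}\label{prop:one}
If $d\ge D$, there is a $1$-chain on $\R^d$ with parameters $(C,2,1/4)$, confined to radius $C\sqrt n$.
\end{proposition}

\begin{proof}
Let $F_i(w)=\frac12\|w\|^2-\chi_{R_0\sqrt n}(w)\langle\sigma_{1,i},w\rangle$, where $R_0$ is a large constant. The guess is the projection of $w$ to $\R^D\subset\R^d$. The Hessian of $F_i$ is $\cO(1)$, and $F\ge-2=F(0)-2$. For $\|w\|\le R_0\sqrt n$ we have $\nabla F=w-\theta_1$ and $F\le2R_0^2n$. Elsewhere the radial derivative of $F$ is at least $\|w\|-C\ge1$. Take $R_*=2R_0\sqrt n$.
\end{proof}

\begin{proposition}\label{prop:ball}
If $1\le T\le\sqrt n$ and $d\ge16mD+C\log(T+1)$, there is an $mT$-chain on $\R^d$ with parameters $(C\sqrt n,CT,c/\sqrt m)$, confined to radius $C$.
\end{proposition}

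\begin{proof}
\emph{The clock.} Write $w=(z,x)$, where $x=(x^{(0)},\dots,x^{(7)})\in X^8$ consists of eight \emph{registers}. In the space of $z$, take the curve
\[
\gamma(t)=(g(t),\tanh(t)\,e(t)),\qquad g(t)=t/T+\tanh t,
\]
of Lemma~\ref{lem:curve}. That lemma also provides a constant $\ell$, the distance $\rho(z)$ to the curve, the nearest parameter $t(z)$ and a factor $\vartheta(z)\in[1/2,2]$.

Let $\eta\ge1$ be a large constant. Put $A=\eta T$ and $u=\frac A2\|\gamma\|^2$. Then $u'=A(gg'+\tanh\cdot\sech^2)$ has the sign of $t$, and
\begin{equation}\label{eq:u}
|u'|\ge\eta|g|\ge\tfrac\eta2\|\gamma\|,\qquad |u'(t)|\ge\tfrac34\eta\ \text{ for }|t|\ge1 .
\end{equation}
Moreover, $|u'|\le4(\eta+A\sech^2t)$ on $[-1,T+1]$. Define
\[
h(t)=10\int_{-\infty}^t(\eta+A\sech^2y)\,\chi(-y)\chi(y-T)\,dy .
\]
Then $h\ge0$, and $h,h',h''$ are $\cO(A)$. Treating $t\le-1$ and $t\ge-1$ separately gives
\begin{equation}\label{eq:h}
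u'(t)-\vartheta h'(t)\le-\tfrac34\eta\qquad\text{for }t\le T+1\text{ and }\vartheta\ge\tfrac12 .
\end{equation}

\emph{The function.} Evaluate lock $k$ at $x^k=x^{(k\bmod8)}$. Set $\alpha_k=\beta_k=1$ for $k\le0$ and $\alpha_k=\beta_k=0$ for $k>T$. Put $V_k=1-(1-\beta_{k-1})(1-\beta_{k+1})$ and
\[
U_i(t,x)=\sum_{k=1}^T\mu(t-k)V_kH_{k,i}(x^k)-h(t)\sum_{k\in\mathbb Z}\lambda(t-k)\alpha_k .
\]
This vanishes for $t\notin[-2,T+2]$. At any fixed $t$ it involves at most six consecutive indices, so each register serves at most one lock. The average $U$ is nonincreasing in every gate, because $H_k\le0\le h$.

Fix a smooth nondecreasing $\phi$ that vanishes on $[0,\ell/2]$, is constant on $[5\ell/2,\infty)$, and has $\phi'\ge1$ on $[\ell,2\ell]$. For large constants $C_2$ and $R_1$, define
\[
F_i^0(z,x)=\tfrac A2\|z\|^2+C_2A\phi(\rho(z))+\chi\big(\rho(z)/\ell\big)U_i(t(z),x)
+\tfrac12\|x\|^2+\tfrac{A-1}2(\|x\|-R_1)_+^2 .
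\]
The third term is zero for $\rho\ge2\ell$. In the situation of (G3) we have $V_l=0$ for every $l>k$. Thus these functions form an $mT$-chain.

\emph{The gradient.} Suppose $w$ does not hit the last link, so that $\alpha_T=0$. We show that $\|\nabla F^0(w)\|\ge cs$.

If $\|x\|>R_1$, some register has norm at least $R_1/\sqrt8\ge C_1+4$. Its gates vanish nearby, and shrinking it radially decreases $F^0$ at rate at least $1$. If $\rho\ge3\ell$, then $\nabla_zF^0=Az$, and $\|z\|\ge3\ell$ because $\gamma(0)=0$. So assume $\|x\|\le R_1$ and $\rho<3\ell$, and write $t=t(z)$. The \emph{normal} direction is that of $z-\gamma(t)$. It is orthogonal to $\gamma'(t)$, so $A\langle z,\gamma'(t)\rangle=u'(t)$. Hence
\begin{equation}\label{eq:tangent}
\langle\nabla_zF^0,\gamma'(t)\rangle=u'(t)+\vartheta\,\chi(\rho/\ell)\,\partial_tU .
\end{equation}

\emph{Case 1: $\rho\ge2\ell$ or $t\notin[-2,T+2]$.} The term with $U$ has zero gradient. If $\|\gamma(t)\|\ge\ell$, then \eqref{eq:u} and \eqref{eq:tangent} give the claim. Otherwise $|t|<1$, so $\rho\ge2\ell$. The normal derivative is then at least $A(\rho-\|\gamma(t)\|)\ge A\ell$.

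\emph{Case 2: $\ell\le\rho\le2\ell$ and $t\in[-2,T+2]$.} Here $\|z\|\le C$ and $|U|\le CA$. The normal derivative is at least $C_2A-CA\ge A$.

\emph{Case 3: $\rho\le\ell$ and $t\in[-2,T+2]$.} Put $k=\lfloor t\rfloor$. The $t$-derivative of the first sum in $U$ is bounded by a constant $C$ that does not depend on $\eta$.

If $\alpha_k=\alpha_{k+1}=0$, then $t\ge1$, and \eqref{eq:tangent} is at least $\frac34\eta-2C\ge1$. If $\alpha_k=\alpha_{k+1}=1$, then $t\le T$, and by \eqref{eq:h} it is at most $-\frac34\eta+2C\le-1$.

Otherwise some $l\in\{k,k+1\}$ has $\alpha_l<1$ while the other index has a positive gate $\alpha$. Our conventions and $\alpha_T=0$ force $1\le l\le T$. By (G1), $\mu(t-l)V_l=1$. Move the register $x^l$ in the direction $v$ of Lemma~\ref{lem:lock}(b). By (G2) and the monotonicity of $U$ in the gates,
\[
\partial_vF^0\le\partial_vP_l\le-as/6 .
\]

\emph{Confinement.} Let $E_i=F_i^0-\frac A2\|w\|^2$. Its value at $0$, its gradient and the Lipschitz constant of its gradient are $\cO(A+\sqrt n)=\cO(\sqrt n)$. For the average $E$, both $|E(0)|$ and $\|\nabla E\|$ are $\cO(A)$. Put
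\[
F_i=\tfrac A2\|w\|^2+\chi_{R_2}(w)E_i .
\]
The gradient of $\chi_{R_2}E$ is $\cO(A)$, uniformly in $R_2\ge1$. For a large constant $R_2$, the radial derivative of $F$ is therefore at least $1$ on $\|w\|\ge R_2$. On $\|w\|\le R_2$ we have $F=F^0\le2AR_2^2$. Finally, $F(0)-\inf F=\cO(A)=\cO(T)$. The proposition follows with $R_*=2R_2$.
\end{proof}

\begin{lemma}\label{lem:transplant}
Suppose a $J$-chain on $\R^d$ has parameters $(S,G,\tau)$ and is confined to a radius $R_*$ with $R_*\sqrt{|\kappa|}\le1$. Then there is a $J$-chain on $\mathbb M^d_\kappa$ with parameters $(CS,G,c\tau)$.
\end{lemma}

\begin{proof}
On the ball of radius $R_*$ about $x^0$, let $f_i$ be $F_i$ in normal coordinates. In these coordinates the metric is within absolute factors of the Euclidean one. The Christoffel symbols, as a bilinear map, have norm at most $C|\kappa|R_*\le C/R_*$. Confinement gives $A\le S$ and $\|\nabla F_i\|\le3SR_*$ on the ball. So $f_i$ is $CS$-g-smooth there, and gradient norms change by at most a constant factor.

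Outside the ball, put $f_i=\frac A2R_*^2+AR_*(d(x,x^0)-R_*)$. On the sphere, use this formula only up to the antipodal ball of radius $R_*$. On that ball put $f_i(x)=2f_{\rm eq}-f_i(-x)$, where $f_{\rm eq}$ is the value on the equator.

The pieces join in $C^1$. Outside the balls, the Hessian of the distance has norm at most $C/R_*$, and $\|\nabla f\|=AR_*>\tau$. Everywhere outside the first ball, $f\ge AR_*^2/2$, so the gap is unchanged. A point of either ball inherits the guesses of the corresponding point of $\R^d$. Other points carry no guesses, and the answers there are deterministic.
\end{proof}

\section{Hard Instances in Hyperbolic Space}

\begin{proposition}\label{prop:hyp}
For all $m,T\ge1$ and $d>2mD$, there is an $mT$-chain on $\mathbb M^d_{-1}$ with parameters $(C\sqrt n,CT,c/\sqrt m)$.
\end{proposition}

\begin{proof}
\emph{The function.} Choose a large constant $b$, and then a constant $\eta$ much larger than $b^2$. Use horospherical coordinates $(t,y)\in\R\times\R^{d-1}$ with metric $(\log b)^2dt^2+b^{2t}\|dy\|^2$ and $x^0=(0,0)$. Our functions depend only on $t$ and on the projection of $y$ to a subspace identified with $X$. We denote this projection by $y$ as well.

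For $k\le0$ use the trivial lock with $\theta^k=0$ and $H_{k,i}=0$, which also satisfies Lemma~\ref{lem:lock}. Put $x^k=b^ky$ for $k\le1$, and in general
\[
x^{k+1}=b(x^k-\theta^k).
\]
Define the gates by the same formulas as before, for all $k\le T$. They are nested:
\begin{equation}\label{eq:nest}
\beta_k>0\quad\Longrightarrow\quad \alpha_l=\beta_l=1\text{ nearby, for all }l<k .
\end{equation}
Indeed, $\beta_k>0$ gives $\|x^k\|\le3$, hence $\|x^{k-1}-\theta^{k-1}\|\le3/b<a$, and we iterate.

With $\bar\lambda(t)=\int_{-\infty}^t\lambda$, define
\[
F_i=\eta t-2\eta\sum_{k\le T}\big(\bar\lambda(t-k)\alpha_{k-1}-\mathbf 1_{k\le0}\big)
+\sum_{k\le T}\mu(t-k)\beta_{k-1}\big(P_{k,i}(x^k)-b^2\big).
\]
Both sums are locally finite. By (G3), these functions form an $mT$-chain. On the support of $\beta_{k-1}$ we have $\|x^k\|\le b$, so there $-b^2-20\le P_k-b^2\le0$.

\emph{Smoothness.} A unit horizontal displacement changes $x^k$ by at most $b^{k-t}$. Term $k$ of the first sum is constant for $t\le k-1$ and independent of $t$ for $t\ge k+1$. Its first two derivatives in the orthonormal coordinate frame are therefore summable over $k$, with total $\cO(1)$. The second sum has at most four nonzero terms, each with derivatives $\cO(\sqrt n)$. The connection coefficients in this frame are bounded as a bilinear map, independently of $d$. Hence $F_i$ is $C\sqrt n$-g-smooth.

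\emph{The gap.} We have $F(x^0)=\cO(1)$, and the second sum in $F$ is $\cO(1)$. Replacing each $\alpha$ by $1$ bounds the rest of $F$ from below by a function of $t$. This function is $\cO(1)$ at $0$, has slope $-\eta$ for $t\le T$ and slope $\eta$ for $t\ge T+1$, and is $\eta$-Lipschitz. Thus $F\ge-CT$.

\emph{The gradient.} Suppose the last link is not hit, so that $\alpha_T=0$. By the choice of $\eta$,
\[
\Big|\partial_tF-\eta\Big(1-2\sum_{l\le T}\lambda(t-l)\alpha_{l-1}\Big)\Big|\le\frac\eta2 .
\]
Let $k=\lfloor t\rfloor$. If $k>T$, then $\partial_tF\ge\eta/2$. So let $k\le T$. By \eqref{eq:nest}, we have $\partial_tF\ge\eta/2$ if $\alpha_{k-1}=0$, and $\partial_tF\le-\eta/2$ if $\alpha_k=1$.

It remains to treat $\alpha_{k-1}>0$ and $\alpha_k<1$. Near such a point $\beta_{k-1}=1$, the gates of index at most $k-2$ equal $1$, and those of index at least $k+1$ vanish. Fix $t$ and use $x=x^k$ as the variable. Up to a constant,
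\[
F=P_k(x)+\mu(t-k+1)P_{k-1}(\theta^{k-1}+x/b)-2\eta\bar\lambda(t-k)\chi_a(x/b)+W(x).
\]
Here $W=0$ if $k=T$, and otherwise
\[
W=-2\eta\bar\lambda(t-k-1)\alpha_k+\mu(t-k-1)\beta_k\big(P_{k+1}(b(x-\theta^k))-b^2\big).
\]

If $\|x\|\ge ab$, then $W$ vanishes nearby. The derivative of $F$ along $-x/\|x\|$ is at most $-ab+C_1+(3+C_1)/b\le-1$.

If $\|x\|<ab$, the third term is locally constant. Take $j,\delta,v$ from Lemma~\ref{lem:lock}(b), so that $\partial_vP_k\le-s\delta/6$ and $\delta>a$. Block $j$ of $x^{k-1}$ has norm at most $4+\delta$. The second term therefore has derivative at most
\[
s(4+\delta+C_1)/b\le s\delta/12 .
\]
Also,
\[
\partial_v\big[P_{k+1}(b(x-\theta^k))\big]\le-b^2s\delta+bC_1s\le0 .
\]
Together with (G2) and $P_{k+1}-b^2\le0$ on the support of $\beta_k$, this gives $\partial_vW\le0$. Hence $\partial_vF\le-as/12$.

A unit displacement of $x$ has Riemannian length $b^{t-k}\le b$. In every case, $\|\nabla F\|\ge cs$.
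\end{proof}

\section{Optimality of Riemannian PAGE: Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bound.} Theorem~\ref{thm:radius} gives $L^2\varrho(\M)^2/\eps^2\le16N$. If $\kappa>0$, smoothness at a minimizer gives $f(x^0)-\min f\le\pi^2rL/(2\kappa)$. Now apply Corollary~\ref{cor:upper}.

\emph{Reduction to one factor.} Put $\eps_1=\eps/\sqrt r$ and $\Delta_1=\bar\Delta/r$, so that $\Lambda=L\Delta_1/\eps_1^2$ and $N=L^2/(|\kappa|\eps_1^2)$. Let $n_1=\min\{n,\lfloor c_1N\rfloor\}$ for a small constant $c_1$. If $C_0$ is large, then $n_1=\Theta(\bar n)$. We will construct on $\mathbb M^d_\kappa$ a $J$-chain with $n_1$ components such that
\begin{equation}\label{eq:goal}
\text{its parameters are }(L/2,\Delta_1,\eps_1)\qquad\text{and}\qquad c\big(1+\Lambda/\sqrt{n_1}\big)\le J\le\Lambda .
\end{equation}

Suppose this is done. Put independent copies of the chain on the $r$ factors, and add them component by component. Repeat each resulting component $\lfloor n/n_1\rfloor$ times, multiply it by $n/(n_1\lfloor n/n_1\rfloor)\le2$, and pad with zero functions. This gives $n$ components with the same average. If $\cE$ holds in every copy, both assumptions are satisfied. Moreover, an $\eps$-stationary point must then hit the last link of some copy.

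Choose $D=\lceil C\log(r\bar n\Lambda)\rceil$. Then $\cE$ holds in every copy with probability at least $7/8$. Apply Lemma~\ref{lem:hide} to each copy, treating the others as part of the random seed. With fewer than $n_1J/2$ queries, the output hits some last link with probability at most $1/8$. An algorithm that succeeds with probability $1/2$ on every admissible instance would do so with probability at least $7/16$. Therefore
\[
Q_\M\ge n_1J/2\ge c(\bar n+\sqrt{\bar n}\Lambda).
\]

\emph{Scaling.} Multiplying lengths by $R$ and values by $V$ turns the parameters $(S,G,\tau)$ into $(VS/R^2,VG,V\tau/R)$. Take $V=C\eps_1R\sqrt m$. There is then a constant $C_*\ge1$ such that we obtain the parameters in \eqref{eq:goal} whenever
\begin{equation}\label{eq:scale}
R\ge C_*\eps_1\sqrt{n_1m}/L,\qquad C_*\eps_1R\sqrt m\,T\le\Delta_1,
\end{equation}
and one of the following holds:
\begin{enumerate}
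\item[(i)] $T\le\sqrt{n_1}$ and $C_*R\sqrt{|\kappa|}\le1$, by Proposition~\ref{prop:ball} and Lemma~\ref{lem:transplant};
\item[(ii)] $\kappa=-1/R^2$, by Proposition~\ref{prop:hyp}.
\end{enumerate}

\emph{Choice of parameters.} Put
\[
m_0=\frac N{C_*^4n_1},\qquad J_0=\frac\Lambda{2C_*^4\sqrt{n_1}} .
\]
For small $c_1$ we have $m_0\ge1$.

If $J_0<1$, use Proposition~\ref{prop:one}, with lengths multiplied by $C\eps_1/L$ and values by a suitable multiple of $\eps_1^2/L$. The gap is $\cO(\eps_1^2/L)\le\Delta_1$. The radius is $\cO(\sqrt{n_1}\eps_1/L)$, which is at most $|\kappa|^{-1/2}$ for small $c_1$. Lemma~\ref{lem:transplant} gives \eqref{eq:goal} with $J=1$.

If $J_0\ge1$, put $T=\lfloor\min\{J_0,\sqrt{n_1}\}\rfloor$ and $m=\lfloor J_0/T\rfloor$. Then
\begin{equation}\label{eq:m}
J_0/2\le mT\le J_0,\qquad m\le\max\{1,\Lambda/(C_*^4n_1)\}.
\end{equation}
If $m\le m_0$, the choice $R=C_*\eps_1\sqrt{n_1m}/L$ satisfies \eqref{eq:scale} and (i).

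If $m>m_0$, then \eqref{eq:m} gives $\Lambda>N$, which by \eqref{eq:params} forces $\kappa<0$. Also $J_0>m_0$. Redefine $m=\lfloor m_0\rfloor$ and $T=\lfloor J_0/m\rfloor$, so that again $J_0/2\le mT\le J_0$. Take
\[
R=|\kappa|^{-1/2}=C_*^2\eps_1\sqrt{n_1m_0}/L .
\]
Since $m\le m_0\le2m$, this satisfies \eqref{eq:scale} and (ii).

In both cases \eqref{eq:goal} holds with $J=mT$, and $m\le1+\min\{N,\Lambda\}/n_1$. Condition \eqref{eq:dim} therefore provides the required dimension.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stiefel}]
The upper bound follows from Corollary~\ref{cor:upper}. For the lower bound, let $\pi(X)=x$ be the first column of $X$, and let $h$ be $(L/5)$-g-smooth on the unit sphere.

For a unit vector $v\perp x$, the tangent vector $(vx^\top-xv^\top)X$ has norm at most $\sqrt2$, and $D\pi$ maps it to $v$. Hence $\|\nabla(h\circ\pi)\|\ge\|\nabla h\|/\sqrt2$. Unit-speed geodesics satisfy $\ddot X=-X\dot X^\top\dot X$ \cite{EAS}, so $\|\ddot X\|\le1$. Along them, the second derivative of $h\circ\pi$ has absolute value at most $L/5+\|\nabla h\|\le L$ almost everywhere, by Theorem~\ref{thm:radius}. Thus $h\circ\pi$ is $L$-g-smooth.

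Pulling back all components gives $Q_\M(n,L,\Delta,\eps)\ge Q_{\mathbb M^d_1}(n,L/5,\Delta,\sqrt2\eps)$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:online}]
The upper bound follows from Lemma~\ref{lem:page} and Theorem~\ref{thm:radius}, as above. For the lower bound, take the uniform distribution on $n=\lceil N\rceil$ components and apply Theorem~\ref{thm:main}.

For the last claim, let $L=1$ and $0<\delta<1$. Take a $\delta$-net of the unit sphere with at most $(3/\delta)^{d+1}$ points. The differences $f_\xi(x)-f_\xi(x^0)$ are $\cO(1)$. By Hoeffding's inequality, $\cO(\delta^{-4}d\log(3/\delta))$ samples per point estimate all their means within $\delta^2$, with probability at least $0.9$. The best net point then has gap $\cO(\delta^2)$. Starting there, \RPAGE{} succeeds with probability $0.9$ after $\cO(\eps^{-2}+\delta^2\eps^{-3})$ queries. If $d=o(\log(1/\eps))$, letting $\delta\to0$ slowly makes the total cost $o(\eps^{-3})$.
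\end{proof}

\section{Auxiliary Results}

\begin{lemma}\label{lem:curve}
For every $T\ge1$ there is a smooth curve $e:\R\to\R^{2q}$ of unit vectors, with $q=\cO(\log(T+1))$, that has the following property. View
\[
\gamma(t)=\big(t/T+\tanh t,\ \tanh(t)\,e(t)\big)
\]
in any Euclidean space containing $\R^{2q+1}$, and let $\rho(z)$ be the distance from $z$ to this curve. Then $\|\gamma'\|\le C$, and for an absolute constant $\ell\in(0,1/2)$ the following hold on $\{\rho<3\ell\}$.
\begin{enumerate}
\item[(a)] Each $z$ has a unique nearest point $\gamma(t(z))$.
\item[(b)] The function $t(z)$ is smooth, and its first two derivatives are $\cO(1)$.
\item[(c)] $\nabla t(z)$ is parallel to $\gamma'(t(z))$, and $\vartheta(z)=\langle\nabla t(z),\gamma'(t(z))\rangle$ lies in $[1/2,2]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $e(t)=q^{-1/2}(\cos\omega_jt,\sin\omega_jt)_{j\le q}$, with independent $\omega_j$ uniform on $[1,2]$. Then
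\[
\|e(t+y)-e(t)\|^2=\frac2q\sum_j(1-\cos\omega_jy).
\]
For $|y|\le\pi/2$ this is at least $4y^2/\pi^2$. For $|y|\ge\pi/2$ we have $|\mathbb E\cos\omega_jy|\le|2\sin(y/2)/y|<0.91$. The average of the cosines is $2$-Lipschitz in $y$. Apply Hoeffding's inequality on a grid of spacing $0.01$. For $q=\lceil C\log(T+1)\rceil$, some choice of frequencies keeps this average below $0.95$ whenever $\pi/2\le|y|\le T$. Fix such a choice.

We claim that
\begin{equation}\label{eq:chord}
\|\gamma(t)-\gamma(t')\|\ge c\min\{|t-t'|,1\}.
\end{equation}
The first coordinate proves this if $|t-t'|\ge T$, or if the interval between $t$ and $t'$ meets $[-1,1]$. Otherwise $p=\tanh t$ and $p'=\tanh t'$ satisfy $pp'\ge1/2$, and we use
\[
\|pe(t)-p'e(t')\|^2=(p-p')^2+pp'\|e(t)-e(t')\|^2 .
\]

The first three derivatives of $\gamma$ are $\cO(1)$, and $\|\gamma'\|^2\ge\sech^4t+\tanh^2t\ge3/4$. The curve is proper, so nearest points exist. By \eqref{eq:chord}, for small $\ell$ all parameters with $\|z-\gamma(t)\|\le3\ell$ lie in an interval of length $\cO(\ell)$. On that interval $\|z-\gamma(t)\|^2$ is strongly convex in $t$, which proves (a).

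The implicit function theorem, applied to $\langle z-\gamma(t),\gamma'(t)\rangle=0$, gives
\[
\nabla t(z)=\frac{\gamma'}{\|\gamma'\|^2-\langle z-\gamma,\gamma''\rangle}.
\]
For small $\ell$, this formula and its derivative give (b) and (c).
\end{proof}

\end{document}
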